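# One Substitution Compares the Sensitivity of the Bradley-Terry and Plackett-Luce Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Preference models used in value alignment can magnify a small error in one probability into a large error in another. Xu and Kankanhalli (2025) measured this effect by the area on which the magnification exceeds $M>1$, and proved that the area is larger for the Bradley-Terry model than for the $K$-tuple Plackett-Luce model. Their proof evaluates both areas and compares them through a power series. We give a proof that evaluates neither. One substitution sends the Plackett-Luce region into one of two congruent halves of the Bradley-Terry region, and its Jacobian exceeds $1/2$. The same substitution improves the constant in the comparison. We also examine their theorem on general pairwise models. It is false as stated, so we give a short proof of a corrected version and determine which links with positive derivative satisfy the original.

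## 1 Introduction

Many methods for aligning AI systems with human values fit a probabilistic model to recorded preferences (Christiano et al., 2017; Rafailov et al., 2023). The usual choices are the model of Bradley and Terry (1952) for pairs and its extension to longer rankings by Luce (1959) and Plackett (1975). In these models some preference probabilities determine others, so errors spread from observed comparisons to unobserved ones.

Xu and Kankanhalli (2025), abbreviated XK below, state two theorems about this effect. Their Theorem 1 concerns sensitivity near dominant preferences in a general pairwise model. Their Theorem 2, in which their analysis culminates, says that the Bradley-Terry model has a larger sensitive region than the Plackett-Luce model with $K>2$. To prove it, they solve for the boundaries of both regions and integrate, using a trigonometric substitution for the Bradley-Terry area. They then expand that area in a power series, regroup the terms, and bound each group.

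We consider the following question: *can the two regions be compared directly, without finding their boundaries or their areas?* Section 2.1 fixes the definitions, and Section 2.2 treats general pairwise models. Sections 2.3 and 2.4 contain the whole proof of the comparison and use no result from Section 2.2.

We make three contributions. First, and mainly, we prove XK's Theorem 2 at full strength from one algebraic identity and the inequality $(1-y^2)(1+y)<2$ for $0<y<1$. Second, we show that the same identity raises the constant implicit in their proof from $6/5$ to $27/16$. Third, we give counterexamples to their Theorem 1 and prove a corrected version under the original assumptions. No lemma or proposition of XK is assumed.

## 2 Analysis of Preference Models

Options $o_1,\dots,o_N$ carry real scores $s_1,\dots,s_N$, and a preference model converts score differences into probabilities of rankings. The framework and the derivative formulas (1), (3) and (6) are those of XK. We derive the formulas again to keep the paper self-contained.

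### 2.1 Definitions

**Definition 1.** (Pairwise model.) A *link* is a strictly increasing, continuously differentiable function $g:\mathbb R\to(0,1)$ with limits $0$ and $1$ at $-\infty$ and $+\infty$, and with $g(t)+g(-t)=1$. Its pairwise model prefers $o_i$ to $o_j$ with probability $p_{ij}=g(s_i-s_j)$.

These conditions are XK's Assumptions 1–5. Throughout, we write $p=p_{ik}$ and $q=p_{kj}$. Because score differences add,

$$p_{ij}=F(p,q):=g\big(g^{-1}(p)+g^{-1}(q)\big).$$

**Definition 2.** (Sensitive region.) A function $h$ on $(0,1)^2$ is *$M$-sensitive* to its first argument at the points where $|\partial_1h|>M$. These points form its *$M$-sensitive region*. We write $A(\cdot)$ for area.

### 2.2 The General Pairwise Model

Put $t=g^{-1}(p)$ and $z=g^{-1}(q)$. Wherever $g'(t)>0$, the chain rule gives

$$\partial_pF(p,q)=\frac{g'(t+z)}{g'(t)}. \tag{1}$$

XK's Theorem 1 asserts that every link has the following property.

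> **(S)** For each $M>0$ one can choose $p_0,q\in(0,1)$ so that $|\partial_pF(p,q)|>M$ whenever $p_0<p<1$.

Their proof chooses $q$ as a function of $p$, so it addresses a weaker property.

> **(S′)** For each $M>0$ one can choose $p_0\in(0,1)$ so that every $p\in(p_0,1)$ admits a $q$ with $|\partial_pF(p,q)|>M$.

Neither property holds for all links.

**Example 1.** For the Cauchy link $g(t)=\frac12+\frac1\pi\arctan t$ and any fixed $q$,

$$\partial_pF(p,q)=\frac{1+t^2}{1+(t+z)^2}\longrightarrow1\qquad\text{as }p\to1.$$

Hence (S) fails for every $M>1$.

**Example 2.** Let $g$ be the distribution function whose density is proportional to $1/(1+t^4\sin^2t)$. This expression is positive, even, continuous and integrable (Appendix A.1), so $g$ is a link. The density attains its maximum at every $t=n\pi$. By (1), $0<\partial_pF(g(n\pi),q)\le1$ for all $q$. Since $g(n\pi)\to1$, even (S′) fails.

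Example 2 also refutes XK's Lemma 2, which claims that $g'$ tends to $0$ at infinity. Their conclusion that dominant preferences create sensitivity survives, and it needs no such lemma. If $q=1-p_0$, then $F(\cdot,q)$ must climb from $1/2$ to $1$ on the short interval $(p_0,1)$.

**Theorem 1.** Let $g$ be any link and let $M>0$. Choose $p_0\in(\frac12,1)$ with $M(1-p_0)<\frac12$, and set $q=1-p_0$.

- **(a)** There is a $p_1\in(p_0,1)$ such that $\partial_pF>M$ on a neighborhood of $(p_1,q)$.
- **(b)** If $g'$ is positive and log-concave, then $\partial_pF(p,q)>M$ for all $p\in[p_1,1)$. In particular, (S) holds.
- **(c)** For any link, every $p\in(p_0,1)$ admits a $p'\in[p_0,1)$ with $|F(p',q)-F(p,q)|>M|p'-p|$.

*Proof.* Let $t_0=g^{-1}(p_0)>0$, so that $g^{-1}(q)=-t_0$.

(a) We have

$$\int_{t_0}^\infty g'(t-t_0)\,dt=\frac12>M(1-p_0)=\int_{t_0}^\infty Mg'(t)\,dt. \tag{2}$$

Thus $g'(t-t_0)>Mg'(t)$ on some open interval beyond $t_0$. As $g$ is strictly increasing, this interval contains a $t_1$ with $g'(t_1)>0$. Take $p_1=g(t_1)$, and use (1) and continuity.

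(b) Concavity of $\log g'$ makes $\log g'(t-t_0)-\log g'(t)$ nondecreasing in $t$. The inequality at $t_1$ therefore persists for $t\ge t_1$.

(c) Suppose some $p$ admits no such $p'$. Taking $p'=p_0$ gives $F(p,q)-\frac12\le M(p-p_0)$. Letting $p'\to1$ gives $1-F(p,q)\le M(1-p)$. Their sum is $\frac12\le M(1-p_0)$, a contradiction. ∎

Part (b) covers the logistic link of Bradley and Terry and the Gaussian link of Thurstone (1927). Part (c) keeps the quantifiers of (S) for every link, with a finite perturbation in place of the derivative. When (1) is valid everywhere, we can say exactly when the two original properties hold.

**Proposition 1.** Let $g$ be a link with $g'>0$. Then (S) holds if and only if

$$\liminf_{t\to\infty}\frac{g'(t-a)}{g'(t)}>1\quad\text{for some }a\in\mathbb R.$$

Property (S′) holds if and only if $g'$ is unbounded or $g'(t)\to0$ as $t\to\infty$.

The proof is in Appendix A.2.

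### 2.3 The Bradley-Terry Model

For $g(t)=1/(1+e^{-t})$, adding score differences multiplies odds. Hence

$$F(p,q)=\frac{pq}{pq+(1-p)(1-q)},\qquad B(p,q):=\partial_pF=\frac{q(1-q)}{\big(pq+(1-p)(1-q)\big)^2}. \tag{3}$$

The sensitive region is $\Omega_M^{\rm BT}=\{(p,q)\in(0,1)^2:B(p,q)>M\}$. The map $(p,q)\mapsto(1-p,1-q)$ preserves $B$, so exactly half of the area of this region lies in $\{q<\frac12\}$.

**Which coordinates make the derivative simple?** We take $y$ to be the odds of $q$, and $x$ to be a rescaling of $1-p$.

**Lemma 1.** Let $T=\{(x,y):x,y>0,\ x+y<1\}$. The map

$$\Phi(x,y)=(p,q)=\Big(1-\frac{x}{1-y},\ \frac{y}{1+y}\Big)$$

is a diffeomorphism of $T$ onto $(0,1)\times(0,\frac12)$, and

$$B(\Phi(x,y))=\frac{y}{(x+y)^2},\qquad |\det D\Phi|=\frac1{(1-y^2)(1+y)}>\frac12. \tag{4}$$

*Proof.* The inverse is $y=q/(1-q)$, $x=(1-p)(1-y)$. The first identity follows from

$$q(1-q)=\frac{y}{(1+y)^2},\qquad pq+(1-p)(1-q)=q+(1-p)(1-2q)=\frac{y+x}{1+y}.$$

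Since $q$ does not depend on $x$, we have $|\det D\Phi|=|\partial_xp\cdot\partial_yq|=(1-y)^{-1}(1+y)^{-2}$. This exceeds $\frac12$ because $0<1-y^2<1$ and $1+y<2$. ∎

### 2.4 The $K$-tuple Plackett-Luce Model

This model gives the ranking $\boldsymbol\omega=(o_{\omega_1},\dots,o_{\omega_K})$ the probability

$$p^{(K)}_{\boldsymbol\omega}=\prod_{u=1}^{K-1}\frac1{1+\sum_{v>u}r_{uv}},\qquad r_{uv}=e^{s_{\omega_v}-s_{\omega_u}}. \tag{5}$$

Fix $u<v$. Let $x=p^{(K)}_{\boldsymbol\omega_{uv}}$ be the probability of a $K$-tuple ending in $(o_{\omega_u},o_{\omega_v})$. Let $y=p^{(K)}_{\boldsymbol\omega_{vu}}$ be the probability of the same tuple with these two entries exchanged. The two products differ only in their last factor, which gives $r_{uv}=y/x$.

As in XK, we regard (5) as a function of $(x,y)\in(0,1)^2$ with the other ratios held fixed. Then

$$p^{(K)}_{\boldsymbol\omega}=\frac{\beta}{\alpha+y/x},\qquad \partial_xp^{(K)}_{\boldsymbol\omega}=\frac{\beta y}{(\alpha x+y)^2}. \tag{6}$$

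Here $\alpha=1+\sum_{w>u,\,w\ne v}r_{uw}\ge1$, and $\beta\in(0,1]$ is the product of the factors of (5) other than the $u$-th. The sensitive region is

$$\Omega_M^{\rm PL}=\Big\{(x,y)\in(0,1)^2:\ \frac{\beta y}{(\alpha x+y)^2}>M\Big\}.$$

It is open. For $M\ge1$ it has positive area, since it contains $(x,y)$ whenever $y<\beta/M$ and $x$ is small enough.

**Comparison of the two regions.** The following is XK's Theorem 2, with the endpoint $M=1$ included.

**Theorem 2.** For every $M\ge1$, every $K>2$, every $u<v$, and all values of the fixed ratios,

$$A(\Omega_M^{\rm BT})>A(\Omega_M^{\rm PL}).$$

*Proof.* Every $(x,y)\in\Omega_M^{\rm PL}$ satisfies

$$\frac{y}{(x+y)^2}\ \ge\ \frac{\beta y}{(\alpha x+y)^2}\ >\ M\ \ge\ 1.$$

In particular $(x+y)^2<y<x+y$, so $(x,y)\in T$. By (4), $\Phi$ maps $\Omega_M^{\rm PL}$ injectively into $\Omega_M^{\rm BT}\cap\{q<\frac12\}$, with absolute Jacobian greater than $\frac12$. Therefore

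$$\tfrac12A(\Omega_M^{\rm BT})\ \ge\ A\big(\Phi(\Omega_M^{\rm PL})\big)\ >\ \tfrac12A(\Omega_M^{\rm PL}).\qquad∎$$

The proof also applies to sensitivity in $y$. Indeed $|\partial_yp^{(K)}_{\boldsymbol\omega}|=\beta x/(\alpha x+y)^2\le x/(x+y)^2$, so it suffices to exchange the two coordinates.

Keeping track of $\alpha$, $\beta$ and the Jacobian gives a quantitative statement.

**Corollary 1.** For every $M\ge1$,

$$\frac{A(\Omega_M^{\rm BT})}{A(\Omega_M^{\rm PL})}>\frac{27}{16}\cdot\frac{\alpha}{\beta^2},$$

and the ratio tends to $2\alpha/\beta^2$ as $M\to\infty$.

The proof is in Appendix A.3. The series estimate of XK gives the same inequality with $6/5$ in place of $27/16$.

## 3 Implications

### 3.1 Changing the link does not remove sensitivity

Example 1 might suggest that a heavy-tailed link protects against dominant preferences. Theorem 1 shows that every link has sensitive points with $p$ arbitrarily close to $1$. The threshold $p_0$ there does not depend on the link. For instance, if $q=0.01$, then moving $p$ from $0.99$ toward $1$ moves the prediction from $1/2$ toward $1$ under any link. The link determines only where in that interval the change occurs.

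### 3.2 Only part of the gap comes from longer tuples

The proof of Theorem 2 never uses $K>2$. The inequality persists at $\alpha=\beta=1$, where (6) reduces to the function $x/(x+y)$. Corollary 1 thus separates two effects. The factor $\alpha/\beta^2$ comes from the additional options in the ranking. The remaining factor, which exceeds $27/16$ and tends to $2$, is independent of $K$. It arises from the different coordinates and from the two symmetric halves of the Bradley-Terry region.

## 4 Related Works

The closest work is Xu and Kankanhalli (2025). The sensitive regions and the statement of Theorem 2 are theirs. They also use the symmetry of the Bradley-Terry region in their integration, and the idea of choosing $q$ to offset a dominant $p$ appears in their argument for Theorem 1. Katkuri et al. (2026) cite the comparison in support of listwise feedback. Chen et al. (2026) adapt the framework to regions where the derivative is small, and give a closed-form area for the Bradley-Terry model. We know of no proof of the comparison other than XK's, and of no earlier use of Lemma 1 for it.

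The analytic facts behind Section 2.2 are classical. An integrable continuous function need not vanish at infinity. Barbălat's lemma says that it does if it is uniformly continuous (see Farkas and Wegner, 2016). Example 2 is a bounded variant of the well-known integrand $t/(1+t^6\sin^2t)$, which appeared in the Putnam competition. The monotonicity in Theorem 1(b) is the standard monotone likelihood ratio property of log-concave densities (see Saumard and Wellner, 2014).

## 5 Conclusion

In suitable coordinates, the Bradley-Terry derivative is $y/(x+y)^2$, which bounds the Plackett-Luce derivative pointwise. This identity and a Jacobian bound prove the comparison of sensitive areas. For general pairwise models, sensitivity near dominance follows because the prediction rises by $1/2$ over an arbitrarily short interval.

**Limitations.** We use XK's definition of the Plackett-Luce region, in which $x$ and $y$ vary freely while the other ratios stay fixed. It does not impose the constraints that tie all ranking probabilities to one score vector, and its area depends on the chosen coordinates. Our Theorem 1 is a correction of XK's Theorem 1, whose original form is false. Proposition 1 covers only links with positive derivative. We report no experiments.

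## References

- R. A. Bradley and M. E. Terry. Rank analysis of incomplete block designs: I. The method of paired comparisons. *Biometrika*, 39:324–345, 1952.
- H. Chen, J. Wu, G. Hu, K. Huang, X. Wang, and J. Wu. Mitigating reward hacking in LLM-based recommendation: A preference optimization approach. *ICML*, 2026. arXiv:2612.43339.
- P. Christiano, J. Leike, T. Brown, M. Martic, S. Legg, and D. Amodei. Deep reinforcement learning from human preferences. *NeurIPS*, 2017.
- B. Farkas and S.-A. Wegner. Variations on Barbălat's lemma. *American Mathematical Monthly*, 123, 2016. arXiv:1411.1611.
- S. Katkuri, M. Kawada, and J. Wachs. Beyond pairwise feedback: Listwise vision-language supervision for preference-based reward learning. arXiv:2608.25350, 2026.
- R. D. Luce. *Individual Choice Behavior*. Wiley, 1959.
- R. L. Plackett. The analysis of permutations. *Applied Statistics*, 24:193–202, 1975.
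- R. Rafailov, A. Sharma, E. Mitchell, S. Ermon, C. D. Manning, and C. Finn. Direct preference optimization: Your language model is secretly a reward model. *NeurIPS*, 2023.
- A. Saumard and J. A. Wellner. Log-concavity and strong log-concavity: A review. *Statistics Surveys*, 8:45–114, 2014.
- L. L. Thurstone. A law of comparative judgment. *Psychological Review*, 34:273–286, 1927.
- Z. Xu and M. Kankanhalli. Strong preferences affect the robustness of preference models and value alignment. *ICLR*, 2025. arXiv:2410.02451.

## A Proofs

Theorems 1 and 2 do not depend on this appendix.

### A.1 Integrability in Example 2

Write $t=n\pi+s$ with $n\ge1$ and $|s|\le\pi/2$. Then $t\ge n\pi/2$ and $|\sin t|\ge2|s|/\pi$, so $t^4\sin^2t\ge n^4s^2$. The integral of $1/(1+t^4\sin^2t)$ over this interval is therefore at most

$$\int_{\mathbb R}\frac{ds}{1+n^4s^2}=\frac{\pi}{n^2}.$$

These bounds are summable. The integrand is even and is bounded on $[-\pi/2,\pi/2]$, so it is integrable on $\mathbb R$. ∎

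### A.2 Proof of Proposition 1

If (S) holds, apply it with $M=2$ and put $a=-g^{-1}(q)$. By (1), the lower limit is at least $2$.

Conversely, suppose $g'(t-a)/g'(t)\ge c>1$ for all large $t$. For each fixed $n\ge1$ and all large $t$,

$$\frac{g'(t-na)}{g'(t)}=\prod_{m=0}^{n-1}\frac{g'(t-ma-a)}{g'(t-ma)}\ge c^n.$$

Choosing $n$ with $c^n>M$ and setting $q=g(-na)$ proves (S).

For the second claim, (1) gives $\sup_q\partial_pF(g(t),q)=(\sup g')/g'(t)$. Property (S′) says that this quantity, which may be infinite, tends to $+\infty$ as $t\to\infty$. That happens exactly when $\sup g'=\infty$ or $g'(t)\to0$. ∎

### A.3 Proof of Corollary 1

Let $R=\{(x,y):x,y>0,\ y>M(x+y)^2\}$. As in the proof of Theorem 2, $R\subset T$. The linear map $(x,y)\mapsto(\alpha x/\beta,\,y/\beta)$ sends $\Omega_M^{\rm PL}$ into $R$. It is onto, because its inverse increases neither coordinate and so sends $R$ into the unit square. Hence

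$$A(R)=\frac{\alpha}{\beta^2}A(\Omega_M^{\rm PL}).$$

By Lemma 1, $\Phi(R)=\Omega_M^{\rm BT}\cap\{q<\frac12\}$, so

$$A(\Omega_M^{\rm BT})=2\iint_R\frac{dx\,dy}{(1-y)(1+y)^2}.$$

The positive numbers $2-2y$, $1+y$, $1+y$ have sum $4$, so their product is at most $(4/3)^3$. The integrand is therefore at least $27/32$, with equality only at $y=1/3$. This gives $A(\Omega_M^{\rm BT})>\frac{27}{16}A(R)$.

Finally, $y<1/M$ on $R$, so the integrand tends to $1$ uniformly on $R$ as $M\to\infty$. Thus $A(\Omega_M^{\rm BT})/A(R)\to2$. ∎
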